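\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,microtype,mathrsfs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Near-Minimax Decision-Aware Simulators\\ from a Single Mixing Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

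\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately a conditional generator can be learned from $T$ steps of one stationary $\beta$-mixing time series, when accuracy is judged by a countable class of bounded discriminators. The rate is an explicit function of the discriminators' Rademacher complexity and the mixing coefficients. It holds for every such class and every mixing rate, with no model for the conditional law and no term for generator capacity. For outcomes in a finite set $\cY$, the upper and lower bounds differ by a factor $O(\log^6(T\log|\cY|))$. The upper bound extends to general outcomes, given a reference simulator at bounded Kullback--Leibler divergence from the truth. The method averages a critic over random deletions of the data at all time scales. For multi-period portfolio choice with finitely many return paths, a variant lets one given investor with bounded concave utility optimize inside the simulator over all adapted strategies. Outside an event of explicitly bounded probability, her simulated utility exceeds her real expected utility by at most $2/T$.
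\end{abstract}

\section{Introduction}

A market simulator is usually fitted to one historical path and then asked about conditions that never occurred on that path. Learning the whole conditional law of future returns is out of reach without a model. Sun, Deng, Chen and Parkes~\cite{SDCP20} proposed to concentrate instead on what the user will do with the simulator. Their DAT-CGAN trains a conditional generator on overlapping blocks of the series, against discriminators that inspect decision-related quantities such as realized utility. The hope is that the amount of data needed depends only on these discriminators and on the mixing of the series.

The generalization bound in~\cite{SDCP20} has this form, but it does not establish the hope. Its proof treats a fixed generator and then takes a union bound over the training iterates, which requires the iterates to be independent of the sample. A conditional generator, however, is trained at the very contexts at which its loss is measured. Suppose that contexts are continuous, every outcome is $0$, and the only discriminator reads the outcome. A generator that returns $0$ at the training contexts and $1$ elsewhere has zero training loss and the largest possible error. The usual remedy is to restrict the generators, and then to assume that one of them approximates the truth.

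Dependence is a second obstacle. Without a capacity bound, a generator has to be checked on data that it has not seen, and in a time series the unseen blocks depend on the seen ones. The standard device is to thin the series until it is nearly independent. If the mixing coefficients decay like $k^{-a}$, this turns a rate of $T^{-1/2}$ into $T^{-a/(2a+1)}$.

\smallskip
\noindent\textbf{Our Contributions.}
We show that neither obstacle costs more than logarithmic factors. Let $\psi(m)$ be the unnormalized Rademacher complexity of a countable class of bounded discriminators on $m$ points (Definition~\ref{def:psi}). Let $\beta(k)$ bound the $\beta$-mixing coefficients of the stationary sequence of blocks, with $\beta(0)=1$. For a finite outcome set $\cY$, we prove that the minimax error of conditional generation is
\begin{equation}\label{eq:rate}
\eps_T=\max_{0\le k<T}\ \frac{k+1}{T}\,\psi\!\left(\frac{T\beta(k)}{k+1}\right),
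\end{equation}
up to a factor $O(\log^6(T\log|\cY|))$ (Theorem~\ref{thm:minimax}). The conditional law is arbitrary, and the learner need not know $\beta$. For example, take a class of VC dimension $V$ and overlapping blocks of length $K$ from a series whose $\beta$-mixing coefficients sum to $\Delta$. Then $\eps_T=O(\sqrt{V(K+\Delta)/T})$.

The learned generator is one exponential tilt of a reference simulator. The main tool is a procedure for convex learning from dependent data, which we call \emph{multiscale bagging}. Its error at lag $k$ is governed by the Rademacher complexity of the small fraction of points that are still dependent at that lag (Lemma~\ref{lem:bag}). This is what removes the loss from thinning.

We also treat a user who optimizes against the simulator. For finite $\cY$, a known mixing bound, and one given investor with bounded concave utility, we obtain the same accuracy together with a guarantee on her optimal strategy. Its real expected utility is at least its simulated utility minus $2/T$, outside an event of probability $\delta_T$ given in~\eqref{eq:delta} (Theorem~\ref{thm:plan}). The complexity of her strategy set does not enter.

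\smallskip
\noindent\textbf{Related Work.}
For unconditional GANs on independent data, discriminator capacity controls generalization~\cite{AGL17}. Rates for conditional Wasserstein GANs on mixing series are known when the true generator is assumed to be smooth~\cite{HR20}. Decision-aware losses for generative models are developed further in~\cite{AL26,RL26}.

Our criterion is the no-access form of outcome indistinguishability~\cite{DKR21,DKR22}. For binary outcomes and independent data, Hu, Peale and Reingold~\cite{HPR22} characterize its sample complexity by the fat-shattering dimension, up to powers of the accuracy. Noarov and Roth~\cite{NR26} give optimal deterministic predictors for related problems. Farina and Perdomo~\cite{FP26} obtain rate $T^{-1/2}$ for kernel tests and richer outcomes without stochastic assumptions. Their guarantee concerns forecasts that keep being updated. Ours concerns a frozen generator and an arbitrary class, such as the threshold tests behind Value-at-Risk.

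Thinning and blocking are used in~\cite{Yu94}, and the analogous loss appears in online-to-batch conversion under mixing~\cite{AD13}. Deb and Mukherjee~\cite{DM24} avoid it for empirical processes under bracketing conditions. For polynomial entropy and polynomial mixing, \eqref{eq:rate} has the exponents of their $L_\infty$-bracketing bound. That bound does not apply here, because the class of all discriminator--generator pairs has no useful entropy bound.

We borrow several ideas. Tilting by a penalized dual variable is maximum-entropy estimation~\cite{DPS07}. Empirical minimizers of convex objectives can overfit, and stability is the known cure~\cite{SSSS10}. Bagging~\cite{Bre96} stabilizes arbitrary algorithms~\cite{SBW24}; see also the leave-one-out analysis in~\cite{Mon26}. To make a gradient small we use recursive regularization~\cite{AZ18,FSS19}, with norm penalties as in Ekeland's principle~\cite{Eke74}. The saddle point in Section~\ref{sec:portfolio} follows Gr\"unwald and Dawid~\cite{GD04}, and the comparison with benchmark strategies follows~\cite{GHK23}.

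\section{Conditional Generators for Time Series}

Let $(r_t,x_t)$ be a stationary series of returns and conditioning variables. The block at time $t$ is $Z_t=(X_t,Y_t)$, with context $X_t=x_t$ and outcome $Y_t=(r_{t+1},\dots,r_{t+K})$. Consecutive blocks overlap. More generally, $(Z_t)$ may be any stationary sequence in a product $\cX\times\cY$ of standard Borel spaces. We write $P$ for the law of $Z_t$, and we observe $Z_1,\dots,Z_T$ with $T\ge4$.

A \emph{generator} is a Markov kernel $Q(dy\mid x)$. Let $\cD$ be a countable class of measurable \emph{discriminators} $D:\cX\times\cY\to[0,1]$. Decision-related quantities are absorbed into $\cD$ by composition. The error of $Q$ is the neural net distance of~\cite{AGL17,SDCP20},
\[
\sD(P,Q)=\sup_{D\in\cD}\big|\bE D(X,Y')-\bE D(X,Y)\big|,
\qquad (X,Y)\sim P,\quad Y'\sim Q(\cdot\mid X).
\]
The pair $(X,Y)$ is independent of the training data. For two kernels, $\KL(Q\|Q')$ denotes $\bE\,\KL(Q(\cdot\mid X)\|Q'(\cdot\mid X))$. In this notation $P$ stands for the true conditional law.

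\begin{definition}[Conditional Rademacher complexity]\label{def:psi}
For integers $m\ge0$ and independent uniform signs $\sigma_i$, let
\[
\psi_\cD(m)=\sup_{(x_i,y_i,y_i')_{i\le m}}\ \bE\sup_{D\in\cD}\Big|\sum_{i=1}^m\sigma_i\big(D(x_i,y_i')-D(x_i,y_i)\big)\Big|.
\]
Extend $\psi_\cD$ to $[0,\infty)$ by linear interpolation. A \emph{complexity bound} is a nondecreasing function $\psi\ge\psi_\cD$ such that $\psi(m)/m$ is nonincreasing, $\psi(m)=m$ on $[0,1]$, and $\psi(m)\ge\sqrt m/2$ for $m\ge1$.
\end{definition}

The function $\psi_\cD$ is nondecreasing. Averaging leave-one-out sums shows that $\psi_\cD(m)/m$ is nonincreasing. If $\psi_\cD(1)=1$, Khintchine's inequality then shows that $\psi_\cD$ is itself a complexity bound. By Dudley's entropy bound, $\min\{m,\sqrt{Vm}\}$ is a complexity bound when $V\ge1$ is a suitable constant multiple of the VC dimension. The same holds with $V=O(p\log(2+\ell))$ for discriminators that are $\ell$-Lipschitz in a parameter from the unit ball of $\mathbb R^p$, as in~\cite{SDCP20}.

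\section{The Multiscale Bagged Critic}\label{sec:method}

Fix a reference generator $Q_0$ and a number $\kappa\ge1$ with $\KL(P\|Q_0)\le\kappa$. If $\cY$ is finite, the uniform $Q_0$ and $\kappa=\max\{1,\log|\cY|\}$ work for every $P$. Put
\[
H=\kappa T,\qquad \Lambda=\log(\kappa T).
\]

\noindent\textbf{Surrogate loss.}
A \emph{critic} is a vector $\theta\in\ell_1(\cD)$, with norm $\|\theta\|=\sum_D|\theta_D|$. We write $\theta(x,y)=\sum_D\theta_DD(x,y)$. Its generator and its loss are
\begin{equation}\label{eq:gibbs}
Q_\theta(dy\mid x)\propto e^{H\theta(x,y)}Q_0(dy\mid x),\qquad
f(\theta;x,y)=\frac1H\log\int e^{H\theta(x,y')}Q_0(dy'\mid x)-\theta(x,y).
\end{equation}
The loss is convex in $\theta$. Its gradient $g(\theta;x,y)$ has coordinates $\int D(x,y')Q_\theta(dy'\mid x)-D(x,y)$. With $F(\theta)=\bE f(\theta;Z)$ and $\nabla F(\theta)=\bE g(\theta;Z)$, we therefore have
\begin{equation}\label{eq:grad}
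\sD(P,Q_\theta)=\|\nabla F(\theta)\|_\infty .
\end{equation}
So the task is to find a nearly stationary point of $F$.

\smallskip
\noindent\textbf{Multiscale bagging.}
The routine \textsc{Bag} takes $n=2^h$ consecutive blocks, a closed ball $B$ of radius $R$, and a Lipschitz convex penalty $\Omega$. It deletes each dyadic subinterval of $\{1,\dots,n\}$, of every length from $1$ to $n$, independently with probability $1/(h+2)$. Let $U$ be the set of times that lie in no deleted interval. Let $\theta_U\in B$ minimize $\sum_{t\in U}[f(\theta;Z_t)+\Omega(\theta)]$ to within $|U|R/n$, using only the data in $U$.\footnote{For measurability, take the first admissible point of a fixed countable dense subset of $B$.} Let $\theta_\emptyset$ be the center of $B$. The output is
\[
\bar\theta=\frac1n\sum_{t=1}^n\bE_U[\theta_U\mid t\in U],
\]
where $\bE_U$ averages over the deletions only.

\smallskip
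\noindent\textbf{Training procedure.}
The routine $\textsc{Min}(B,\Omega)$ uses $2M$ fresh segments of length $n$. It runs \textsc{Bag} on each of the first $M$ segments, which gives $M$ candidates. Let $\theta^\circ$ be the center of $B$. For each candidate $\theta$, it estimates $F(\theta)-F(\theta^\circ)$ by the median of the averages of $f(\theta;Z_t)-f(\theta^\circ;Z_t)$ over the other $M$ segments. It returns the candidate with the smallest sum of estimate and penalty.

Algorithm~\ref{alg} calls \textsc{Min} on shrinking balls. Its parameters are
\[
L=\lceil\log_2(128H^3T^4)\rceil,\qquad M=\lceil C_0\Lambda\rceil,\qquad N=2M(L+1),
\]
where $C_0$ is a large absolute constant. We take $n$ to be the largest power of two with $n\le T/(2N)$. If $T<4N$, the algorithm simply returns the critic $0$.

\begin{algorithm}[t]
\caption{Multiscale bagged critic with penalty level $\lambda>0$.}\label{alg}
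\begin{algorithmic}[1]
\STATE Cut $N$ segments of length $n$ from $Z_1,\dots,Z_T$, separated by gaps of length $n$. Set $\theta_0=0$.
\FOR{$s=1$ \textbf{to} $L$}
\STATE $\Omega_s(\theta)\leftarrow L\lambda\|\theta\|+\lambda\sum_{j=0}^{s-1}\|\theta-\theta_j\|$
\STATE $B_s\leftarrow$ the ball of radius $R_s=2^{2-s}/\lambda$ around $\theta_{s-1}$
\STATE $\theta_s\leftarrow\textsc{Min}(B_s,\Omega_s)$
\ENDFOR
\STATE \textbf{return} $\hat\theta=\theta_L$ and $\hat Q=Q_{\hat\theta}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

The example in the introduction rules out a bound in terms of $\cD$ alone that holds for every trained generator. What remains is a question about the best training method.

\smallskip
\textit{Question: for given discriminators and a given mixing rate, what is the smallest error that a learned conditional generator can guarantee?}

\smallskip
\noindent\textbf{Mixing condition framework.}
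The $\beta$-mixing coefficient at lag $k\ge1$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. A \emph{profile} is a nonincreasing sequence $1=\beta(0)\ge\beta(1)\ge\dots\ge0$. A process \emph{has profile $\beta$} if its coefficient at each lag $k\ge1$ is at most $\beta(k)$. We do not require summability. Given a complexity bound $\psi$, define $\eps_T$ by~\eqref{eq:rate}, and $\eps_n$ likewise. The letter $C$ denotes absolute constants.

\smallskip
\noindent\textbf{Assumptions and implications.}
Let $\cV\subset\ell_\infty(\cD)$ be the set of vectors $\big(\int D(x,y')q(dy')-D(x,y)\big)_{D\in\cD}$, where $(x,y)\in\cX\times\cY$ and $q$ is a probability measure. The analysis uses only two properties of the loss.
\begin{itemize}
\item[(A1)] $f(\cdot;z)$ is convex with a subgradient $g(\theta;z)\in\cV$. Both are jointly measurable, and $f(0;\cdot)$ is bounded.
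\item[(A2)] $f(\theta+v;z)\le f(\theta;z)+\ip{g(\theta;z)}{v}+H\|v\|^2$ for all $\theta,v,z$, and $F(0)-\inf F\le2$.
\end{itemize}
The loss~\eqref{eq:gibbs} has both. All proofs are in the Appendix.

\begin{lemma}[Multiscale bagging]\label{lem:bag}
Assume \textup{(A1)}. Let $n=2^h\ge2$, and let the process be stationary with profile $\beta$. For deterministic $B$ and $\Omega$, the output of \textsc{Bag} satisfies
\[
\bE\,(F+\Omega)(\bar\theta)-\inf_B\,(F+\Omega)\le Ch^3R\,\eps_n .
\]
\end{lemma}

The lemma uses no smoothness. The large constant $H$ affects only the number and length of the segments, which is why $\kappa$ enters through a logarithm. Define
\begin{equation}\label{eq:delta}
\delta_T=\frac1T+C_1\Lambda^2\,\beta\!\left(\Big\lfloor\frac{T}{C_1\Lambda^2}\Big\rfloor\right),
\end{equation}
where $C_1$ is an absolute constant with $4N\le C_1\Lambda^2$.

\begin{theorem}[Upper bound]\label{thm:upper}
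Let the process be stationary with profile $\beta$, let $\psi$ be a complexity bound for $\cD$, and suppose that $\KL(P\|Q_0)\le\kappa$. There is a $\lambda$, depending only on $(\psi,\beta,T,\kappa)$, such that with probability at least $1-\delta_T$ the output of Algorithm~\ref{alg} satisfies
\begin{itemize}
\item[\textup{(a)}] $\sD(P,\hat Q)\le C\Lambda^6\eps_T$;
\item[\textup{(b)}] $\KL(P\|\hat Q)+\KL(\hat Q\|Q_0)\le\KL(P\|Q_0)+1/T$.
\end{itemize}
Moreover, $\bE\,\sD(P,\hat Q)\le C\Lambda^6\eps_T$. Part \textup{(a)} and the bound in expectation also hold for a data-driven choice of $\lambda$ that uses neither $\psi$ nor $\beta$.
\end{theorem}

Part (b) says that tilting loses at most $1/T$ in likelihood against the reference. It also excludes mode collapse, which a small neural net distance alone does not do~\cite{AGL17}. For uniform $Q_0$, the conditional entropy of $\hat Q$ is at least that of the data minus $1/T$.

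\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\cY$ be finite and $\kappa=\max\{1,\log|\cY|\}$. For every countable class $\cD$ of $[0,1]$-valued discriminators, every profile $\beta$ and every $T\ge4$,
\[
\frac{\eps_T}{50}\ \le\ \inf_{\hat Q}\ \sup\ \bE\,\sD(P,\hat Q)\ \le\ C\Lambda^6\eps_T ,
\]
where $\eps_T$ is computed with $\psi=\psi_\cD$. The infimum is over all learners, and the supremum is over all stationary processes on $\cX\times\cY$ with profile $\beta$.
\end{theorem}

The $k$th term of~\eqref{eq:rate} has a simple meaning. The process may spend a fraction of order $\beta(k)$ of its time in episodes of length $k+1$, and the sample contains only about $T\beta(k)/(k+1)$ of them. The theorem says that the worst single episode length determines the rate.

For example, suppose that $\psi_\cD(m)\asymp m^{1-1/\alpha}$ for $m\ge1$, with $\alpha\ge2$, and that $\beta(k)=(k+1)^{-a}$. Up to constants, the maximum in~\eqref{eq:rate} is attained at $k=0$ or at $k\asymp T^{1/(1+a)}$. Hence
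\[
\eps_T\asymp\max\{T^{-1/\alpha},\,T^{-a/(1+a)}\}.
\]
The exponent for independent data is retained exactly when $a\ge1/(\alpha-1)$.

\begin{corollary}[Overlapping blocks]\label{cor:blocks}
Let $(r_t,x_t)$ be stationary, with $\beta$-mixing coefficients $\beta_0(k)$ that sum to $\Delta<\infty$. Suppose that $\psi_\cD(m)\le\sqrt{Vm}$ with $V\ge1$, and that $\KL(P\|Q_0)\le\kappa$. From $T$ overlapping blocks of length $K$ one can learn a generator with
\[
\bE\,\sD(P,\hat Q)\le C\Lambda^6\sqrt{\frac{V(K+\Delta)}{T}} .
\]
\end{corollary}

For comparison, the bound of~\cite{SDCP20} for a fixed generator is linear in $K$. Its mixing coefficients $\bar\eta(k)$ are of a different kind: they measure the effect of changing one past observation. Revealing the past one step at a time gives $\beta_0(k)\le\sum_{j\ge k}\bar\eta(j)$. For stationary series, Theorem~\ref{thm:upper} thus applies with these tail sums, and the corollary applies when $\sum_jj\bar\eta(j)<\infty$.

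\section{Simulators for Portfolio Choice}\label{sec:portfolio}

Let the returns of $d$ assets be recorded with $b$ bits each. Then $\cY$ is finite, and $\Lambda=O(\log(TKdb))$. We take $Q_0$ to be uniform.

\smallskip
\noindent\textbf{Decision-related quantities.}
Let $f_1,\dots,f_J:\cX\times\cY\to[0,1]$ be measurable. They may be rescaled portfolio weights, entries of estimated precision matrices, or realized utilities, at any look-ahead steps. Let $\mathcal S$ be a countable family of market conditions $S\subset\cX$, of VC dimension $V\ge1$. The discriminators $\one\{x\in S,\ f_j(x,y)\le c\}$, with $c$ rational, have VC dimension $O(V+\log J)$ by Sauer's lemma. On $[0,1]$ the Wasserstein distance $W$ is at most the Kolmogorov distance. So, for all $j$ and all $S$ of positive probability,
\[
P(X\in S)\cdot W\big(\mathrm{law}(f_j(X,Y)\mid X\in S),\ \mathrm{law}(f_j(X,Y')\mid X\in S)\big)\le\sD(P,\hat Q).
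\]
Corollary~\ref{cor:blocks} therefore controls a multi-Wasserstein loss under all these conditions at once. No Lipschitz constant of the $f_j$ appears.

\smallskip
\noindent\textbf{Optimizing inside the simulator.}
The quantities above come from decision rules fixed in advance. An investor may also solve her multi-period problem in $\hat Q(\cdot\mid x)$ and trade on the solution. She could then exploit errors that no discriminator checks. A change of loss prevents this.

Let $\cA$ be a compact convex subset of a Euclidean space. Let the utility $u(a,x,y)\in[0,1]$ be measurable, and concave and continuous in $a\in\cA$. The main example is the set of \emph{all} adapted strategies. Such a strategy assigns to each partial return path a portfolio from a compact convex set. The utility may be a rescaling of $\sum_k(p_k-\phi p_k^2)$, where $p_k$ is the portfolio return in period $k$ and $\phi>0$. These are the per-period utilities of~\cite{SDCP20}. Replace~\eqref{eq:gibbs} by
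\begin{equation}\label{eq:plan}
\begin{aligned}
f(\theta;x,y)&=\min_{a\in\cA}\frac1H\log\int e^{H(\theta(x,y')-u(a,x,y'))}Q_0(dy'\mid x)-\theta(x,y),\\
Q_\theta(dy\mid x)&\propto e^{H(\theta(x,y)-u(a_\theta(x),x,y))}Q_0(dy\mid x),
\end{aligned}
\end{equation}
where $a_\theta(x)$ is a measurable choice of minimizer.

\begin{theorem}\label{thm:plan}
Let $\cY$ be finite, let the process be stationary with profile $\beta$, and let $\psi$ be a complexity bound for $\cD$. Run Algorithm~\ref{alg} with the loss~\eqref{eq:plan} and the deterministic $\lambda$ of Theorem~\ref{thm:upper}, and put $\hat a=a_{\hat\theta}$. For every $x$, the strategy $\hat a(x)$ maximizes expected utility under $\hat Q(\cdot\mid x)$ over $\cA$. With probability at least $1-\delta_T$,
\begin{itemize}
\item[\textup{(a)}] $\sD(P,\hat Q)\le C\Lambda^6\eps_T$;
\item[\textup{(b)}] $\bE\,u(\hat a(X),X,Y)\ge\bE\,u(\hat a(X),X,Y')-2/T$;
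\item[\textup{(c)}] $\bE\,u(\hat a(X),X,Y)\ge\bE\,u(\pi(X),X,Y)-C\Lambda^6\eps_T$ for every benchmark $\pi:\cX\to\cA$ whose realized utility $(x,y)\mapsto u(\pi(x),x,y)$ belongs to $\cD$.
\end{itemize}
The expectations are over a fresh $(X,Y)\sim P$ and $Y'\sim\hat Q(\cdot\mid X)$.
\end{theorem}

For the quadratic utility, ties between optimal strategies do not matter. The generator has full support and the utility is strictly concave in $(p_k)_k$, so all optimal strategies earn the same returns on every path.

\section{Conclusion}

For finite outcome sets, the statistical cost of a conditional simulator is set by its discriminators and by the mixing of the series, through~\eqref{eq:rate} and up to logarithmic factors. At the same cost, the simulator can be made safe for one given concave investor to optimize against. We do not know whether the factor $\Lambda^6$, or its weak dependence on $\kappa$, can be removed. The results are statistical: \textsc{Bag} averages over exponentially many deletion patterns, and we make no claim about running time.

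\appendix
\section{Omitted Proofs}

Write $m_k=n\beta(k)/(k+1)$. The definitions of $\eps_n$ and of a complexity bound give
\begin{equation}\label{eq:basic}
\psi(m_k)\le\frac{n\eps_n}{k+1}\quad(0\le k<n),
\qquad
\psi(m')\le\psi(m)\Big(1+\frac{m'}{m}\Big)\quad(m>0,\ m'\ge0).
\end{equation}
Also $\eps_n\ge\psi(n)/n\ge1/n$. Each element of $\cV$ has sup norm at most $1$, and is an average of the difference vectors in Definition~\ref{def:psi}. Jensen's inequality therefore gives
\begin{equation}\label{eq:rad}
\bE\Big\|\sum_{i=1}^m\sigma_iv_i\Big\|_\infty\le\psi(m)\qquad\text{for all }v_1,\dots,v_m\in\cV .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bag}}

Let $p=1/(h+2)$. For a dyadic interval $I$, let $\xi_I$ indicate that $I$ is deleted. Let $A_I$ be the event that no dyadic interval strictly containing $I$ is deleted. Define
\[
a_I=\bE_U[\theta_U\mid A_I,\ \xi_I=1],\qquad
s_I=\bE_U[\theta_U\mid A_I,\ \xi_I=0],\qquad
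d_I=s_I-a_I .
\]
We write $t$ for the singleton $\{t\}$, so that $\bar\theta=n^{-1}\sum_ts_t$. The point $a_I$ is a function of the data outside $I$. For $I=\{1,\dots,n\}$ it is the center $\theta^\circ$ of $B$. If $I$ is one half of $J$, then $A_I=A_J\cap\{\xi_J=0\}$. Thus $s_J=pa_I+(1-p)s_I$, which gives
\begin{equation}\label{eq:tree}
a_I-a_J=d_J-(1-p)d_I .
\end{equation}

\paragraph{Step 1: influences at one scale.}
Fix the data and a dyadic length. For each interval $I$ of that length, let $v_I\in\cV\cup\{0\}$. These vectors may depend on the data in any way, but not on the deletions. If at most $\nu$ of them are nonzero, we claim that
\begin{equation}\label{eq:infl}
\Big|\sum_I\ip{v_I}{d_I}\Big|\le\Gamma\,\psi(\nu),\qquad\text{where }\Gamma=e(h+2)R .
\end{equation}
Indeed, $\xi_I$ is independent of $A_I$, so
\[
\bE_U\big[\one_{A_I}(p-\xi_I)(\theta_U-\theta^\circ)\big]=\bP(A_I)\,p(1-p)\,d_I .
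\]
The factor $\bP(A_I)(1-p)$ is the same for all $I$ of the given length, and it is at least $(1-p)^{h+1}\ge1/e$. Since $\|\theta_U-\theta^\circ\|\le R$, the left side of~\eqref{eq:infl} is at most
\[
\Gamma\,\bE\Big\|\sum_I\one_{A_I}(p-\xi_I)v_I\Big\|_\infty
\le\Gamma\,\bE\Big\|\sum_I\one_{A_I}(\xi_I'-\xi_I)v_I\Big\|_\infty ,
\]
where $\xi'$ is an independent copy of $\xi$. Condition on the events $A_I$, which involve only longer intervals, and on the numbers $|\xi'_I-\xi_I|$. The last sum is then a Rademacher sum of at most $\nu$ elements of $\cV$. So~\eqref{eq:rad} proves~\eqref{eq:infl}.

\paragraph{Step 2: reduction to a generalization term.}
Fix $\theta^*\in B$. Every time survives with the same probability $\pi_0=(1-p)^{h+1}$. By convexity and the choice of $\theta_U$,
\[
\sum_t[f(s_t;Z_t)+\Omega(s_t)]
\le\frac1{\pi_0}\bE_U\sum_{t\in U}[f(\theta_U;Z_t)+\Omega(\theta_U)]
\le\sum_t[f(\theta^*;Z_t)+\Omega(\theta^*)]+R .
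\]
Put $\varphi_t(\theta)=F(\theta)-f(\theta;Z_t)$. Using convexity again and taking expectations,
\begin{equation}\label{eq:reduce}
\bE(F+\Omega)(\bar\theta)-(F+\Omega)(\theta^*)\le\frac Rn+\frac1n\sum_t\bE\varphi_t(s_t).
\end{equation}
Let $I_l(t)$ be the dyadic interval of length $2^l$ that contains $t$. Since $\bE\varphi_t(\theta^\circ)=0$,
\begin{equation}\label{eq:telescope}
\bE\varphi_t(s_t)=\bE[\varphi_t(s_t)-\varphi_t(a_t)]
+\sum_{l=0}^{h-1}\bE\big[\varphi_t(a_{I_l(t)})-\varphi_t(a_{I_{l+1}(t)})\big].
\end{equation}

\paragraph{Step 3: the first term.}
Let $Z'\sim P$ be independent of the data. By the subgradient inequality,
\[
\bE[\varphi_t(s_t)-\varphi_t(a_t)]\le\bE\ip{g(s_t;Z')-g(a_t;Z_t)}{d_t}.
\]
Sum over $t$ and apply~\eqref{eq:infl} twice. The total is at most $2\Gamma\psi(n)\le2\Gamma n\eps_n$.

\paragraph{Step 4: the term at scale $l$.}
Let $I=I_l(t)$ and $J=I_{l+1}(t)$. If $t$ is the $j$th point of $I$, put $k=\min\{j,2^l+1-j\}$. Every time outside $I$ is at distance at least $k$ from $t$.

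Let $Z_-$ and $Z_+$ be the data to the left and to the right of $I$. In total variation, the law of $(Z_-,Z_t,Z_+)$ is within $2\beta(k)$ of the product of its three marginals. The law of $(Z_-,Z_+)$ is within $\beta(k)$ of the product of its two marginals. So the joint law of $Z_t$ and $(Z_-,Z_+)$ is within $3\beta(k)$ of the product of their laws.

Berbee's lemma~\cite{Ber79} states the following. Suppose that the joint law of two variables $V,V'$ in standard Borel spaces is within $\gamma$ of the product of their laws. Then, on an extended space, there is a copy of $V$ that is independent of $V'$ and differs from $V$ with probability at most $\gamma$. Hence there is $Z'_t\sim P$, independent of the data outside $I$, with $\bP(Z_t'\ne Z_t)\le3\beta(k)$. We build these copies for all $t$ on one space, using separate auxiliary randomness. Their joint law plays no role.

Both $a_I$ and $a_J$ are functions of the data outside $I$. Therefore
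\begin{align*}
\bE[\varphi_t(a_I)-\varphi_t(a_J)]
&=\bE\big[f(a_I;Z_t')-f(a_J;Z_t')+f(a_J;Z_t)-f(a_I;Z_t)\big]\\
&\le\bE\big[\one\{Z_t'\ne Z_t\}\,\ip{g(a_I;Z_t')-g(a_J;Z_t)}{d_J-(1-p)d_I}\big].
\end{align*}
Here we used that the four terms cancel when $Z_t'=Z_t$, then the subgradient inequality and~\eqref{eq:tree}.

Group the times $t$ by their position inside $I_{l+1}(t)$. A group contains one time from each interval of length $2^{l+1}$, and at most one from each interval of length $2^l$. All its members have the same $k$. Let $\nu$ count its members with $Z_t'\ne Z_t$. Since $k+1\le2^{l+1}$,
\[
\bE\nu\le3\beta(k)\,n/2^{l+1}\le3m_k .
\]
Expand the inner product into four terms and apply~\eqref{eq:infl} to each. By~\eqref{eq:basic}, the group contributes at most
\[
4\Gamma\,\bE\psi(\nu)\le16\Gamma\psi(m_k)\le\frac{16\Gamma n\eps_n}{k+1}.
\]
This also holds if $m_k=0$, because then $\nu=0$ almost surely. Each $k\in\{1,\dots,n/2\}$ belongs to at most four groups, and $\sum_{k=1}^{n/2}1/(k+1)\le h$. So scale $l$ contributes at most $64h\Gamma n\eps_n$.

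Summing~\eqref{eq:telescope} over $t$ gives $\sum_t\bE\varphi_t(s_t)\le(2+64h^2)\Gamma n\eps_n$. Insert this in~\eqref{eq:reduce}, use $1/n\le\eps_n$, and take the infimum over $\theta^*$. \qed

\subsection{From Bagging to a Small Gradient}

\begin{lemma}\label{lem:scalar}
If $n=2^h\ge2$ and $\chi$ is measurable with $|\chi|\le1$, then
\[
\bE\Big|\frac1n\sum_{t=1}^n\chi(Z_t)-\bE\chi(Z)\Big|\le C\sqrt h\,\eps_n .
\]
\end{lemma}

\begin{proof}
Let $k_0$ be the first $k$ with $m_k\le1$. Then $1\le k_0<n$. Since $\psi(m_{k_0})=m_{k_0}$, \eqref{eq:basic} gives $\beta(k_0)\le\eps_n$. For $k<k_0$ we have $\psi(m_k)\ge\sqrt{m_k}/2$, which gives $\beta(k)\le4n\eps_n^2/(k+1)$.

Let $e_{t,k}=\bE[\chi(Z_t)\mid Z_s,\ s\le t-k]-\bE\chi(Z)$, so that $\bE|e_{t,k}|\le2\beta(k)$. Put $W_t=e_{t,0}-e_{t,k_0}$, and note that $|W_t|\le2$. For $k\ge k_0$ we have $\bE W_{t-k}W_t=0$. For $0\le k<k_0$,
\[
\bE W_{t-k}W_t=\bE\,W_{t-k}(e_{t,k}-e_{t,k_0})\le8\beta(k).
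\]
Hence $\bE(\sum_tW_t)^2\le16n\sum_{k<k_0}\beta(k)\le64n^2\eps_n^2(1+\log n)$. The remainder satisfies $\sum_t\bE|e_{t,k_0}|\le2n\eps_n$.
\end{proof}

Set $\tau=C_2h^3\eps_n$. Choose $C_2\ge1$ so that the bounds in Lemmas~\ref{lem:bag} and~\ref{lem:scalar} are at most $\tau R/4$ and $\tau/4$.

\begin{lemma}\label{lem:min}
Assume \textup{(A1)}, and suppose that the segments are independent. With probability at least $1-(M+1)e^{-M/8}$, all estimates in a call to \textsc{Min} are accurate to within $\tau R$, and its output minimizes $F+\Omega$ over $B$ to within $3\tau R$.
\end{lemma}

\begin{proof}
By Markov's inequality, each candidate is $\tau R$-optimal with probability at least $3/4$. So one of them is, except with probability $4^{-M}$. Now condition on the candidates. Since $|f(\theta;z)-f(\theta^\circ;z)|\le R$ on $B$, Lemma~\ref{lem:scalar} shows that each segment average is accurate to within $\tau R$ with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $e^{-M/8}$. When none fails, the selection loses at most $2\tau R$.
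\end{proof}

\begin{lemma}\label{lem:stationary}
Assume \textup{(A1)} and \textup{(A2)}, and let $\lambda\ge6\tau$. If every call in Algorithm~\ref{alg} returns a $3\tau R_s$-optimal point, then
\[
\|\nabla F(\hat\theta)\|_\infty\le3L\lambda
\qquad\text{and}\qquad
\ip{\nabla F(\hat\theta)}{\hat\theta}\le\frac1{HT}.
\]
\end{lemma}

\begin{proof}
Let $F_0=F+L\lambda\|\cdot\|$ and $F_s=F+\Omega_s$, so that $F_s=F_{s-1}+\lambda\|\cdot-\theta_{s-1}\|$. Let $\gamma_s=F_s(\theta_s)-\inf F_s$, with the infimum over all of $\ell_1(\cD)$.

We show by induction that $\gamma_s\le2^{1-s}$. The case $s=0$ follows from (A2). Suppose that $\gamma_{s-1}\le2^{2-s}=\lambda R_s$. Every $\theta\notin B_s$ then satisfies
\[
F_s(\theta)>\inf F_{s-1}+\lambda R_s\ge F_{s-1}(\theta_{s-1})=F_s(\theta_{s-1}).
\]
So $\inf F_s=\inf_{B_s}F_s$, and $\gamma_s\le3\tau R_s\le2^{1-s}$.

It follows that $\gamma_L\le1/(64H^3T^4)$. Also $\|\hat\theta\|\le\sum_sR_s\le4/\lambda\le4T$, because $\lambda\ge\eps_n\ge1/T$. Put $\zeta=1/(8H^2T^2)$, so that $H\zeta+\gamma_L/\zeta\le1/(4HT^2)$. For a unit vector $v$, combine $F_L(\hat\theta-\zeta v)\ge F_L(\hat\theta)-\gamma_L$ with (A2) to get
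\[
\ip{\nabla F(\hat\theta)}{v}\le\frac1{4HT^2}+\frac{\Omega_L(\hat\theta-\zeta v)-\Omega_L(\hat\theta)}{\zeta}.
\]
The penalty $\Omega_L$ is $2L\lambda$-Lipschitz, which proves the first claim.

If $\|\hat\theta\|\ge\zeta$, take $v=\hat\theta/\|\hat\theta\|$. The term $L\lambda\|\cdot\|$ falls by $L\lambda\zeta$, and each of the other $L$ terms of $\Omega_L$ rises by at most $\lambda\zeta$. The last fraction is thus nonpositive, and multiplying by $\|\hat\theta\|\le4T$ proves the second claim. If $\|\hat\theta\|<\zeta$, the second claim follows from $\|\nabla F(\hat\theta)\|_\infty\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:blocks}}

We use the Gibbs variational inequality. For bounded $\chi$ and probability measures $q$ and $q_0$,
\begin{equation}\label{eq:dv}
\frac1H\log\int e^{H\chi}\,dq_0\ \ge\ \int\chi\,dq-\frac1H\KL(q\|q_0),
\end{equation}
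with equality for $dq\propto e^{H\chi}dq_0$.

The loss~\eqref{eq:gibbs} satisfies (A1). By~\eqref{eq:dv}, $F\ge-\kappa/H=-1/T$, while $F(0)=0$. The function $v(x,\cdot)$ has oscillation at most $\|v\|$. Hoeffding's lemma under $Q_\theta(\cdot\mid x)$ therefore gives the quadratic bound in (A2).

The segments are separated by gaps of length $n$. Their joint law is thus within $N\beta(n)$ of the product of their laws. We argue under the product law, where Lemma~\ref{lem:min} applies to each call conditionally on the earlier ones. Here and below only $O(\Lambda)$ calls need to succeed. For $C_0$ large, they all do with probability at least $1-1/T$. Since $n>T/(4N)$, the failure probability under the true law is at most $1/T+N\beta(n)\le\delta_T$. If $T<4N$, then $\delta_T\ge1$ and the probability statements are vacuous.

Take $\lambda=6\tau$. Monotonicity of $\psi$ gives $\eps_n\le(T/n)\eps_T\le4N\eps_T$. By~\eqref{eq:grad} and Lemma~\ref{lem:stationary},
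\[
\sD(P,\hat Q)\le18L\tau\le CLh^3N\eps_T\le C\Lambda^6\eps_T .
\]
This proves (a). For (b), note that $\log(d\hat Q/dQ_0)$ equals $H\hat\theta(x,y)$ plus a function of $x$. Integrating it against $\hat Q$ and against $P$ gives
\[
\KL(\hat Q\|Q_0)-\big[\KL(P\|Q_0)-\KL(P\|\hat Q)\big]=H\ip{\nabla F(\hat\theta)}{\hat\theta}\le1/T .
\]

For the expectation, let $k=\lfloor T/(C_1\Lambda^2)\rfloor$. Then
\[
\eps_T\ge\frac{k+1}T\,\psi(\beta(k))\ge\frac{\beta(k)}{C_1\Lambda^2}.
\]
Together with $\eps_T\ge1/T$, this gives $\delta_T\le C\Lambda^4\eps_T$. The bound in expectation follows because $\sD\le1$.

\paragraph{Choosing $\lambda$ from the data.}
Neither \textsc{Bag} nor \textsc{Min} uses $\psi$ or $\beta$. Run Algorithm~\ref{alg} on the first $2ML$ segments for each $\lambda\in\{2^{-j}:0\le j\le\log_2T\}$, and call the outputs $\hat\theta_\lambda$. If $6\tau>1$, the claimed bound is trivial. Otherwise some $\lambda$ in the grid lies in $[6\tau,12\tau]$. If its $L$ calls succeed, its error is at most $36L\tau$.

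For each $\lambda$, run \textsc{Min} on the last $2M$ segments, with the unit ball, no penalty, and the linear loss $v\mapsto\ip{g(\hat\theta_\lambda;z)}{v}$. This loss satisfies (A1), and the infimum of its mean over the ball is $-\|\nabla F(\hat\theta_\lambda)\|_\infty$. By Lemma~\ref{lem:min}, the estimate attached to the output is within $4\tau$ of this number. Choose the $\lambda$ whose estimated gradient norm is smallest. Its error is at most $36L\tau+8\tau\le C\Lambda^6\eps_T$. \qed

\paragraph{Proof of Corollary~\ref{cor:blocks}.}
The blocks have the profile $\beta(k)=1$ for $k\le K$ and $\beta(k)=\beta_0(k-K)$ for $k>K$. Since $\beta$ is nonincreasing,
\[
(k+1)\beta(k)\le\sum_{j\ge0}\beta(j)=K+1+\Delta .
\]
With $\psi(m)=\min\{m,\sqrt{Vm}\}$, each term of~\eqref{eq:rate} is at most $\sqrt{V(k+1)\beta(k)/T}$. Apply Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

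If $\psi_\cD(1)=0$, all three quantities vanish. Otherwise replace each $D$ by $(D-\min_yD(x,y))/\psi_\cD(1)$. This rescales $\sD$ and $\eps_T$ by the same factor, and it makes $\psi=\psi_\cD$ a complexity bound. The upper bound is then Theorem~\ref{thm:upper} with uniform $Q_0$.

For the lower bound, fix $k<T$ with $\beta(k)>0$. Put
\[
m=\frac{T\beta(k)}{k+1},\qquad \nu=\lceil2m\rceil,\qquad \rho=\frac{\beta(k)}{2(k+1)} .
\]
Choose any triples $(x_i,y_i^{-},y_i^{+})$ for $i\le\nu$, and let $v_i=(D(x_i,y_i^+)-D(x_i,y_i^-))_{D\in\cD}$. Fix a default point $z_0$.

\paragraph{The process.}
Let each integer time be marked independently with probability $\rho$. Give each mark an independent uniform index in $\{1,\dots,\nu\}$. For $\sigma\in\{\pm1\}^\nu$, set $Z_t=(x_i,y_i^{\sigma_i})$, where $i$ is the index of the latest mark in $[t-k,t]$. If there is no such mark, set $Z_t=z_0$. This process is stationary, and its mixing coefficients vanish at lags greater than $k$.

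Resampling the marks at times $\le0$ produces a copy of $(Z_t)_{t\ge1}$ that is independent of the past. The copy differs from the original only if one of the two versions has a mark in $[1-k,0]$. This has probability at most $2k\rho\le\beta(k)$. So the process has profile $\beta$. Its marginal $P_\sigma$ is a mixture of the point mass at $z_0$ and the uniform law on the $\nu$ pairs $(x_i,y_i^{\sigma_i})$. The weight of the latter is
\[
w=1-(1-\rho)^{k+1}\ge1-e^{-\beta(k)/2}\ge3\beta(k)/8 .
\]

\paragraph{The error.}
Draw $\sigma$ uniformly. Let $S$ be the set of indices carried by no mark in $[1-k,T]$. This interval contains at most $2T\rho=m$ marks in expectation. Hence $\bP(i\in S)\ge1-m/\nu\ge1/2$, and this probability is the same for every $i$.

Condition on the marks, on $(\sigma_i)_{i\notin S}$, and on the learner's randomness. The generator $\hat Q$ is then fixed. The law of $X$ does not depend on $\sigma$, so the synthetic law is fixed too. Therefore
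\[
\sD(P_\sigma,\hat Q)=\Big\|c+\frac{w}{2\nu}\sum_{i\in S}\sigma_iv_i\Big\|_\infty
\]
for a fixed vector $c$, and the signs $(\sigma_i)_{i\in S}$ are still independent and uniform. By symmetry and convexity, removing $c$ cannot increase the expectation. Since $S$ is independent of $\sigma$, Jensen's inequality over $S$ then gives
\[
\bE\,\sD(P_\sigma,\hat Q)\ge\frac{w}{4\nu}\,\bE\Big\|\sum_{i=1}^\nu\sigma_iv_i\Big\|_\infty .
\]
Taking the supremum over the triples shows that the minimax error is at least $w\psi(\nu)/(4\nu)$.

If $m\ge1/2$, then $m\le\nu\le4m$, and so $\psi(\nu)/\nu\ge\psi(m)/(4m)$. If $m<1/2$, then $\nu=1$ and $\psi(\nu)/\nu=\psi(m)/m$. In both cases the minimax error is at least
\[
\frac{3}{128}\,\beta(k)\,\frac{\psi(m)}m=\frac3{128}\cdot\frac{k+1}{T}\,\psi(m).
\]
Maximize over $k$. \qed

\subsection{Proof of Theorem~\ref{thm:plan}}

\paragraph{The assumptions.}
The expression minimized in~\eqref{eq:plan} is jointly convex in $(\theta,a)$, because $u$ is concave in $a$. So $f$ is convex in $\theta$. Let $g(\theta;x,y)\in\cV$ be the vector built from $q=Q_\theta(\cdot\mid x)$. To bound $f(\theta+v;z)$ from above, keep $a=a_\theta(x)$ fixed and apply Hoeffding's lemma. This gives the quadratic bound in (A2). For $\zeta>0$, convexity then gives
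\[
f(\theta+v;z)-f(\theta;z)\ge\frac{f(\theta;z)-f(\theta-\zeta v;z)}{\zeta}\ge\ip{g(\theta;z)}v-H\zeta\|v\|^2 .
\]
Letting $\zeta\to0$ shows that $g$ is a subgradient. Finally, $-1\le f(0;z)\le0$, and~\eqref{eq:dv} gives $F\ge-1-1/T$. Thus (A1), (A2) and~\eqref{eq:grad} all hold. The proof of Theorem~\ref{thm:upper} now gives (a), together with $\ip{\nabla F(\hat\theta)}{\hat\theta}\le1/T$, with probability at least $1-\delta_T$.

\paragraph{Optimality in the simulator.}
Fix $x$ and $a\in\cA$. Let $q=\hat Q(\cdot\mid x)$ and $\chi(y)=u(a,x,y)-u(\hat a(x),x,y)$. For $\zeta\in[0,1]$, compare the minimizer $\hat a(x)$ with $(1-\zeta)\hat a(x)+\zeta a$. Concavity of $u$ gives $\int e^{-H\zeta\chi}\,dq\ge1$. Differentiating at $\zeta=0$ yields $\int\chi\,dq\le0$, so $\hat a(x)$ is optimal under $q$.

\paragraph{Real utility.}
For each $x$, apply~\eqref{eq:dv} to the function $\hat\theta(x,\cdot)-u(\hat a(x),x,\cdot)$. Use the inequality for the true conditional law and the equality for $\hat Q(\cdot\mid x)$. Average over $X$, and use $\KL(\hat Q\|Q_0)\ge0$. This gives
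\[
\bE\big[\hat\theta(X,Y)-u(\hat a(X),X,Y)\big]-\frac\kappa H
\le\bE\big[\hat\theta(X,Y')-u(\hat a(X),X,Y')\big].
\]
Hence
\[
\bE\,u(\hat a(X),X,Y')-\bE\,u(\hat a(X),X,Y)\le\ip{\nabla F(\hat\theta)}{\hat\theta}+\frac1T\le\frac2T ,
\]
which is (b). For (c), optimality in the simulator and the definition of $\sD$ give
\[
\bE\,u(\hat a(X),X,Y')\ge\bE\,u(\pi(X),X,Y')\ge\bE\,u(\pi(X),X,Y)-\sD(P,\hat Q).
\]
Combine this with (a), (b) and $1/T\le\eps_T$. \qed

\end{document}
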